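\documentclass[notitlepage,reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts,amsthm,hyperref}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\EE}{{\mathbb E}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\diag}{\operatorname{diag}}

\allowdisplaybreaks

\begin{document}

\title[Logarithmic stability of the Skorokhod map]{Logarithmic stability of the Skorokhod map\\ for arbitrary substochastic routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

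\begin{abstract}
We study the Skorokhod problem with reflection operator $\mathbf 1-\bF$, where $\bF$ is a nonnegative integral operator of norm at most one on $L_1([0,1])$, or the transpose of a substochastic $d\times d$ matrix. The classical Lipschitz estimate for the reflection map grows linearly with the mean route length $L=\|(\mathbf 1-\bF)^{-1}\|_{op}$ and gives nothing for closed networks. We show that time regularity of one input reduces this dependence to a logarithm. Inputs are compared in the norm $\int\sup_t|\cdot|$ and reflected processes in the norm $\sup_t\int|\cdot|$, the integral being an average over stations. Suppose that two inputs on $[0,1]$ are at distance $\varepsilon$ and that one of them has $\alpha$-H\"older coordinates with constant one. Then the reflected processes differ by at most $(\varepsilon^\alpha\log 2L)^{1/(1+\alpha)}$, up to a factor of order $\log(2/\varepsilon)$. For matrices, $L$ can be replaced by $d$. The resulting bound does not depend on the routing, and it holds for closed networks whenever solutions exist. For $0<\alpha<1$ and $d\ge3$ we construct examples which match it up to powers of $\log(2/\varepsilon)$. The proofs use a diagonalization which changes with time and is built from the paths. As consequences, for open networks with arbitrary routing we obtain error bounds that are polylogarithmic in $d$ for the fluid limit of Jackson networks and for approximations of reflected Brownian motion.
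\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The content of a single-class network with $d$ stations is described by the Skorokhod equation
\begin{equation}\label{eq:classical}
Z(t)=X(t)+(I-P^T)Y(t)\ge0 .
\end{equation}
Here $P$ is a substochastic routing matrix and $X$ is the free process. The regulator $Y_i$ is nondecreasing and grows only when $Z_i=0$. Fluid limits, Brownian approximations and simulation schemes are all obtained by approximating $X$ and then appealing to continuity of the reflection map $X\mapsto Z$. For a large network, their validity depends on how this continuity deteriorates with the size and the routing.

Clarke, Pang and Wu \cite{CPW1,CPW2} recently extended \eqref{eq:classical} to a continuum of stations. They replace $P^T$ by a nonnegative integral operator $\bF$ on $L_1([0,1])$ with spectral radius less than one, and prove that the reflection map is Lipschitz for the norm $\|f\|_{T,1}=\int\sup_t|f_u(t)|\,du$. In \cite{CPW2} this is done by conjugating $\bF$ with a diagonal operator. The constant so obtained is at least $L=\|(\mathbf 1-\bF)^{-1}\|_{op}$, which for a network is the largest expected number of services received by a job. This quantity equals $d$ for stations in tandem, is of order $d^2$ for symmetric routing on a line, and is infinite for a closed network. Thus the estimate degenerates for large networks with long routes, such as spatial networks with local routing. We ask what continuity survives there.

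The reflection problem goes back to Skorokhod \cite{Sko}. Tanaka \cite{Tan} proved a square-root estimate for normal reflection in convex sets, with a constant that involves the variation of the regulator. For \eqref{eq:classical} with an open routing matrix, Harrison and Reiman \cite{HR} introduced the diagonalization and the contraction argument. Extensions to discontinuous paths and explicit Lipschitz bounds are given in \cite{CM,CW} and \cite[Chapter 14]{Whitt}. Geometric criteria for the Lipschitz property of a given problem are due to Dupuis and Ishii \cite{DI} and Dupuis and Ramanan \cite{DR}. Kella and Whitt \cite{KW} proved comparison results for changes of the initial state and monotone changes of the input. These are insensitive to the routing, but they do not control oscillating perturbations. Bass and Burdzy \cite{BB} proved pathwise uniqueness for Brownian inputs at spectral radius one, for completely-$\mathcal S$ matrices. In high dimension, the results of \cite{BC,BCSG} assume a uniform contraction condition, and the heavy traffic limit of Atar \cite{Atar} assumes a fixed exit probability. Both assumptions keep $L$ bounded. We know of no earlier estimate for perturbations in the uniform norm which is independent of the routing.

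In this paper we determine the worst-case modulus of continuity on H\"older inputs, up to logarithms of the input distance. We keep the norm $\|\cdot\|_{T,1}$ for the inputs. For the reflected processes we use the norm $\sup_t\|\cdot\|_1$, the alternative discussed in \cite[Remark 1.1]{CPW2}. Remark \ref{rem:norm} shows that this change is needed. Theorem \ref{thm:kernel} gives a bound that depends on $L$ only through $\log L$, for every nonnegative $\bF$ with norm at most one and spectral radius less than one. Theorem \ref{thm:matrix} gives a bound for all substochastic matrices, open or closed, that depends on the network only through $\log d$. For $\alpha$-H\"older inputs at distance $\varepsilon$, with $0<\alpha<1$ and $d\ge3$, Theorem \ref{thm:sharp} then identifies the largest possible distance between reflected processes as
\begin{equation*}
\min\{1,\ \varepsilon^{\alpha}\log d\}^{1/(1+\alpha)},
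\end{equation*}
up to powers of $\log(2/\varepsilon)$. In particular, a perturbation of size $\varepsilon$ has a small effect in every network with fewer than roughly $\exp(\varepsilon^{-\alpha})$ stations. It can have an effect of order one in a tandem line that is longer than this.

The proofs replace the single weight of \cite{HR,CPW2} by a decreasing sequence of weights, one for each time window. They are built backward in time from the sets of stations at which both regulators act. Within a window, the weight defines a distance between the two solutions which essentially does not increase. Passing from one weight to the next has a cost proportional to its relative change, and this cost arises only at stations that are almost empty. The relative changes add up to $\log L$. To obtain $\log d$, we show that a station need only be charged when the set of stations that can effectively reach it shrinks.

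These estimates are deterministic, so they apply to any approximation of the free process. For open networks with arbitrary routing, we deduce a fluid limit for Jackson networks and an error bound for the Euler scheme for reflected Brownian motion. We also obtain a heavy traffic approximation for Poisson-fed fluid networks whose size is stretched exponential in the scaling parameter. In all three cases the error is averaged over the stations.

\subsection{Organization of the paper}
Section \ref{sec:main} states the three theorems. Section \ref{sec:diag} constructs the time-dependent diagonalization and proves Theorem \ref{thm:kernel}. Section \ref{sec:resolvent} proves Theorem \ref{thm:matrix}. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:appl} the applications. Two lemmas of Section \ref{sec:diag} are proved in Appendix \ref{sec:appendix}.

\subsection{Definitions and Notation}
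The set of stations $S$ is either $[0,1]$ with Lebesgue measure or $\{1,\dots,d\}$ with the uniform probability measure. We write $\int f$ or $\int f_u\,du$ for the integral over $S$. Thus $\|f\|_1=d^{-1}\sum_u|f_u|$ in the finite case. Relations between functions on $S$ hold almost everywhere, and products and quotients are pointwise. For $c\ge0$ put $[f]_c=\max\{-c,\min\{f,c\}\}$. The letter $C$ denotes an absolute constant and $C_\alpha$ a constant depending only on $\alpha$. Both may change from line to line.

{\it Space $\mathcal D_T(L_1)$.} This consists of the jointly measurable $f=\{f_u(t):u\in S,\,t\in[0,T]\}$ which are c\`adl\`ag in $t$ and satisfy
\[
\|f\|_{T,1}:=\int\sup_{0\le t\le T}|f_u(t)|\,du<\infty .
\]
An \emph{input} is an $X\in\mathcal D_T(L_1)$ with $X(0)\ge0$. Put $\osc(X_u,I)=\sup_{s,t\in I}|X_u(t)-X_u(s)|$ and
\[
\omega_n(X):=\inf\int\max_k\osc(X_u,I_k)\,du ,
\]
where the infimum is over partitions $(I_k)$ of $[0,T]$ into at most $n$ intervals.

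{\it Operators.} Throughout, $(\bF f)_u=\int F(u,v)f_v\,dv$, where
\begin{equation}\label{eq:substoch}
F\ge0,\qquad \|\bF\|_{op}=\sup_v\int F(u,v)\,du\le1 ,
\end{equation}
and $\bR:=\mathbf 1-\bF$. If the spectral radius satisfies $\rho(\bF)<1$, we put $\bG=\bR^{-1}=\sum_{j\ge0}\bF^j$ and let $L=\|\bG\|_{op}$ be its norm on $L_1$. In the finite case $\bF=P^T$ for a substochastic matrix $P$. We let $N(P)$ be the expected number of \emph{distinct} stations visited by the Markov chain $P$, maximized over the starting station. Then $1\le N(P)\le d$, and $N(P)\le L$ when $\rho(P)<1$.

We will often use three consequences of \eqref{eq:substoch}. For $g,p,q\in L_1$,
\begin{gather}
g\ge0\quad\Longrightarrow\quad \textstyle\int\bR g\ge0\quad\text{and}\quad\|\bR g\|_1\le2\|(\bR g)^+\|_1,\label{eq:mass}\\
\bR(g^+)\le 1_{\{g>0\}}\bR g,\qquad\text{and hence}\qquad\|\bR(g^+)\|_1\le2\|\bR g\|_1,\label{eq:kato}\\
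pq\le0\quad\Longrightarrow\quad\|q-\bR p\|_1\ge\|q-p\|_1-\|\bF p\|_1\ge\|q\|_1 .\label{eq:accretive}
\end{gather}

\section{The Skorokhod problem without a uniform spectral gap}\label{sec:main}

A \textbf{solution} for the input $X$ is a pair $Z,Y\in\mathcal D_T(L_1)$ such that
\begin{equation}\label{eq:SP}
Z=X+\bR Y\ge0,\qquad Y_u(0)=0,\qquad Y_u\text{ is nondecreasing},\qquad\int_{[0,T]}Z_u\,dY_u=0 .
\end{equation}
If $\rho(\bF)<1$, every input has a unique solution \cite[Theorem 3.1]{CPW1}. Its regulator is the fixed point of
\begin{equation}\label{eq:fixed}
Y_u(t)=\sup_{0\le s\le t}\big[-X_u(s)+(\bF Y)_u(s)\big]^+ .
\end{equation}
Matrices are included by viewing them as blockwise constant kernels. Formula \eqref{eq:fixed} gives the classical estimate $\|Z-Z'\|_{T,1}\le2L\|X-X'\|_{T,1}$. In what follows, $(Z,Y)$ and $(Z',Y')$ are solutions for inputs $X$ and $X'$ with the same operator. No regularity is required of $X'$.

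\begin{theorem}\label{thm:kernel}
Let $\bF$ satisfy \eqref{eq:substoch} and $\rho(\bF)<1$. Then, for all inputs $X,X'$ and every $n\ge1$,
\begin{equation}\label{eq:kernel}
\sup_{t\le T}\|Z(t)-Z'(t)\|_1\le4\,\omega_n(X)\min\{n,\log 2L\}+Cn\log(2n)\,\|X-X'\|_{T,1}.
\end{equation}
\end{theorem}

For a matrix, $L$ is not bounded by any function of $d$. The next theorem shows that repeated visits to a station need not be counted.

\begin{theorem}\label{thm:matrix}
Let $P$ be any substochastic $d\times d$ matrix, with no condition on its spectral radius. Then, for any two solutions and every $n\ge1$,
\begin{equation}\label{eq:matrix}
\sup_{t\le T}\|Z(t)-Z'(t)\|_1\le C\log(2n)\Big(\omega_n(X)\log\big(2N(P)\big)+n\,\|X-X'\|_{T,1}\Big).
\end{equation}
In particular, this holds with $d$ in place of $N(P)$. We also have
\begin{equation}\label{eq:crude}
\sup_{t\le T}\|Z(t)-Z'(t)\|_1\le C\big(\omega_1(X)+\|X-X'\|_{T,1}\big).
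\end{equation}
\end{theorem}

To see that these bounds are essentially optimal, take $T=1$. Let $\mathcal H_\alpha$ be the set of inputs with $|X_u(t)-X_u(s)|\le|t-s|^\alpha$ for all $u,s,t$.

\begin{definition}
Let $\Omega_\alpha(d,\varepsilon)$ be the supremum of $\sup_{t\le1}\|Z(t)-Z'(t)\|_1$ over all substochastic $d\times d$ matrices and all solutions for inputs $X,X'\in\mathcal H_\alpha$ with $\|X-X'\|_{1,1}\le\varepsilon$.
\end{definition}

\begin{theorem}\label{thm:sharp}
Let $0<\alpha<1$, $d\ge3$ and $0<\varepsilon\le1$, and put $\ell=\log(2/\varepsilon)$. Then
\begin{equation}\label{eq:sharp}
C_\alpha^{-1}\min\big\{1,\ \ell^{-1}\varepsilon^\alpha\log d\big\}^{\frac1{1+\alpha}}\le\Omega_\alpha(d,\varepsilon)\le C\min\big\{1,\ \ell^{2}\varepsilon^\alpha\log d\big\}^{\frac1{1+\alpha}} .
\end{equation}
The upper bound only requires $X\in\mathcal H_\alpha$. For $d\ge C_\alpha/\varepsilon$, the lower bound already holds for the open network of $d$ stations in tandem.
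\end{theorem}

\begin{remark}
The choice of $n$ made in Section \ref{sec:lower}, applied to Theorem \ref{thm:kernel}, gives the upper bound in \eqref{eq:sharp} for integral operators, with $\log2L$ in place of $\log d$. A tandem line is a blockwise constant kernel with $\rho(\bF)=0$ and $L=d$. So this bound is sharp in the same sense. In particular, no single modulus of continuity on $\mathcal H_\alpha$ serves for all the operators of Theorem \ref{thm:kernel}.
\end{remark}

\begin{remark}\label{rem:norm}
There is no such result for $\|Z-Z'\|_{T,1}$, or for the regulators. Take an even number $d$ of stations in tandem and $T=1$. On the upstream half let $X_u(t)=-t$ and $X'_u(t)=-(t-2/d)^+$. On the downstream half let $X_u=X'_u=1$. At time $2j/d$, the $j$th downstream station has $Z_u=0$ and $Z_u'=1$. Hence $\|X-X'\|_{1,1}=1/d$, whereas $\|Z-Z'\|_{1,1}=1/2$. Also $Y_u(1)-Y_u'(1)=2u/d$ for $u\le d/2$, so $\|Y(1)-Y'(1)\|_1\ge1/4$.
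\end{remark}

\begin{remark}
Suppose that $\bF\ge0$ has norm greater than one, but $\|\bD\bF\bD^{-1}\|_{op}=\gamma<1$ for a positive diagonal operator $\bD$, as in \cite{CPW2}. Applying Theorem \ref{thm:kernel} to the conjugated system gives \eqref{eq:kernel} with $1/(1-\gamma)$ in place of $L$ and an extra factor $\|\bD\|_{op}\|\bD^{-1}\|_{op}$. Estimates of $J_1$ type also follow, since $X'$ and $Z'$ may be composed with any increasing homeomorphism of $[0,T]$.
\end{remark}

\section{A time-dependent diagonalization and Proof of Theorem \ref{thm:kernel}}\label{sec:diag}

In this section $\rho(\bF)<1$. We first pass to discrete time, using the following lemma. Its proof is in Appendix \ref{sec:appendix}.

\begin{lemma}\label{lem:discrete}
Fix $t\in(0,T]$. Let $X^j$ be the right-continuous step path obtained by sampling $X$ at the multiples of $2^{-j}t$, and let $Z^j$ be its reflected process. Then $Z^j(t)\to Z(t)$ in $L_1$.
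\end{lemma}

Fix a partition of $[0,T]$ into at most $n$ intervals, and a strictly positive $\xi\in L_1$ with $\xi\ge\sup_t|X(t)-X'(t)|$. Put
\begin{equation}\label{eq:theta}
\varepsilon=\|\xi\|_1,\qquad\theta_u=\max_k\osc(X_u,I_k)+3\xi_u .
\end{equation}
We will prove bounds in terms of $\varepsilon$ and $\|\theta\|_1$. At the end these may be replaced by their infima, $\|X-X'\|_{T,1}$ and $\omega_n(X)+3\|X-X'\|_{T,1}$.

By Lemma \ref{lem:discrete}, it is enough to treat the sampled inputs. Label the sampling times by $i=0,1,2,\dots$, and put
\[
w(i)=\bR\big(Y(i)-Y'(i)\big)=Z(i)-Z'(i)-\big(X(i)-X'(i)\big),\qquad W=\max_i\|w(i)\|_1 .
\]
Since $\|Z(i)-Z'(i)\|_1\le W+\varepsilon$, we need to bound $W$. Discard the times after one at which the maximum is attained. The partition divides the remaining positive times into windows $\{i_{k-1}+1,\dots,i_k\}$, $1\le k\le n$, where $i_0=0$ and some windows may be empty. Write $w_k=w(i_k)$, so that $w_0=0$ and $\|w_n\|_1=W$.

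Let $\delta(i)$ be the increment of $Y-Y'$ at time $i$. Then $w(i)=w(i-1)+\bR\delta(i)$, and complementarity gives
\begin{equation}\label{eq:signs}
w(i)\le\xi\ \text{ on }\{\delta(i)>0\},\qquad w(i)\ge-\xi\ \text{ on }\{\delta(i)<0\}.
\end{equation}
Let $E_k$ be the set of stations at which both $Y$ and $Y'$ increase during window $k$, possibly at different times. Let $u\in E_k$, and let $i$ be the last time in the window at which $Y_u$ increases. Then $Z_u(i)=0$. Since $\bF Y$ is nondecreasing, $0\le Z_u(i_k)\le X_u(i_k)-X_u(i)$. The same argument applies to $Z'$, and therefore
\begin{equation}\label{eq:small}
|w_k|\le\theta\quad\text{on }E_k .
\end{equation}

We measure $w$ by the following variant of the $K$-functional of interpolation theory \cite{BL}.

\begin{definition}
For $w\in L_1$ and a weight $c\in L_1$ with $c\ge0$, let
\[
K(w,c)=\inf\{\|w-\bR y\|_1:\ |y|\le c\}.
\]
\end{definition}

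Clearly $K$ is $1$-Lipschitz in $w$ and nonincreasing in $c$. It also satisfies
\begin{equation}\label{eq:Kbasic}
K(w+w',c+c')\le K(w,c)+K(w',c'),\qquad\|w\|_1\le K(w,c)+2\|c\|_1 .
\end{equation}
Part (i) of the next lemma is an inequality of Lewy--Stampacchia type \cite{LS}. Part (ii) combines the two familiar contraction properties of reflection, namely the $L_1$ contraction of contents and the uniform comparison of regulators.

\begin{lemma}\label{lem:K}
\begin{enumerate}
\item[(i)] The infimum defining $K(w,c)$ is attained at some $y$ with $|\bR y|\le|w|+|\bR c|$.
\item[(ii)] Let $w'=w+\bR\delta$ with $\delta\in L_1$. If $w'\le\bR c$ on $\{\delta>0\}$ and $w'\ge-\bR c$ on $\{\delta<0\}$, then $K(w',c)\le K(w,c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\bF\ge0$, every $y$ with $|y|\le c$ satisfies
\begin{equation}\label{eq:touch}
\bR y\ge\bR c\ \text{ on }\{y=c\},\qquad\bR y\le-\bR c\ \text{ on }\{y=-c\}.
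\end{equation}

(i) Monotone iteration from $-c$ gives a solution of $y=[w+\bF y]_c$. Put $q=w-\bR y$. Where $q>0$ we have $y=c$, and so $\bR c\le\bR y\le w$. Where $q<0$ we have $y=-c$, and so $w\le\bR y\le-\bR c$. Elsewhere $\bR y=w$. This proves the pointwise bound. If $|\tilde y|\le c$, then $q(\tilde y-y)\le0$, so \eqref{eq:accretive} gives $\|w-\bR\tilde y\|_1\ge\|q\|_1$.

(ii) Given $|y|\le c$, put $y'=[y+\delta]_c$, $p=y+\delta-y'$ and $q=w'-\bR y'$. Where $p>0$ we have $\delta>0$ and $y'=c$, so $q\le0$ by \eqref{eq:touch}. Similarly $q\ge0$ where $p<0$. Since $w-\bR y=q-\bR p$, \eqref{eq:accretive} gives $\|w'-\bR y'\|_1\le\|w-\bR y\|_1$.
\end{proof}

We now construct the weights. Put $\sigma=\xi+\varepsilon\theta/\|\theta\|_1$, so that $\|\sigma\|_1=2\varepsilon$.

\begin{lemma}\label{lem:weights}
There are functions $\bG\sigma\ge c_1\ge\dots\ge c_{n+1}=\sigma$ with $\|\bR c_k\|_1\le4\varepsilon$ for all $k$, such that the following holds for $1\le k\le n$. We have $c_k=c_{k+1}$ outside $E_k$, and
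\begin{equation}\label{eq:window}
K(w_k,\lambda c_k)\le K(w_{k-1},\lambda c_k)+8\varepsilon\qquad\text{for all }\lambda\in[1,2].
\end{equation}
\end{lemma}

\begin{proof}
We arrange by backward induction that $\bR c_k\le\sigma$, with equality on $E_k$. The inequality holds for $c_{n+1}=\sigma$. Given $c_{k+1}$, let $\nu=\sigma-\bR c_{k+1}\ge0$ and define
\[
c_k=c_{k+1}+p,\qquad p=\sum_{j\ge0}(1_{E_k}\bF)^j1_{E_k}\nu .
\]
The series converges because it is dominated by $\bG\nu$. Since $p=1_{E_k}(\nu+\bF p)$, we get $\sigma-\bR c_k=1_{S\setminus E_k}(\nu+\bF p)$, as required. From $\bR c_k\le\sigma$ we obtain $c_k\le\bG\sigma$, and also $\|\bR c_k\|_1\le4\varepsilon$ by \eqref{eq:mass}.

To prove \eqref{eq:window}, let $\mu=\lambda(\sigma-\bR c_k)$. This function is nonnegative and vanishes on $E_k$. Also $\|\mu\|_1\le4\varepsilon$ by \eqref{eq:mass}, and $\bR(\lambda c_k)\ge\xi-\mu$. Put $\chi=-\mu$ at the stations where $Y$ increases during window $k$, and $\chi=\mu$ elsewhere.

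Let $i$ belong to the window. Where $\delta(i)>0$ we have $\chi=-\mu$. Where $\delta(i)<0$, the regulator $Y'$ increases. So either the station is in $E_k$ or $Y$ is constant there during the window, and in both cases $\chi=\mu$. By \eqref{eq:signs},
\[
w(i)+\chi\le\bR(\lambda c_k)\ \text{ on }\{\delta(i)>0\},\qquad w(i)+\chi\ge-\bR(\lambda c_k)\ \text{ on }\{\delta(i)<0\}.
\]
Lemma \ref{lem:K}(ii), applied at each time of the window, gives $K(w_k+\chi,\lambda c_k)\le K(w_{k-1}+\chi,\lambda c_k)$. Removing $\chi$ on both sides costs at most $2\|\mu\|_1$.
\end{proof}

To pass from $c_k$ to $c_{k+1}$, we multiply the minimizer $y$ by $c_{k+1}/c_k$. The next lemma shows that this diagonal operator almost commutes with $\bR$. It is proved in Appendix \ref{sec:appendix} by the Bellman function method (see, e.g., \cite{NTV}).

\begin{lemma}\label{lem:product}
Let $0<c'\le c$ be in $L_1$, with $\|\bR c\|_1\le\kappa$ and $\|\bR c'\|_1\le\kappa$. Put $\psi=1-c'/c$. If $|y|\le c$, then for all $s\in(0,1]$ and $M\ge1$,
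\begin{equation}\label{eq:product}
\|\bR(\psi y)-\psi\bR y\|_1\le s\int\Big(\psi+\frac1M\Big)\frac yc\,\bR y+\frac{C\kappa}s\log(2M).
\end{equation}
In particular,
\begin{equation}\label{eq:multiplier}
\|\bR(\psi y)\|_1+\|\bR((1-\psi)y)\|_1\le C(\|\bR y\|_1+\kappa).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:kernel}]
Put $\psi_k=1-c_{k+1}/c_k$, which vanishes outside $E_k$. Let $y$ be the minimizer for $K(w_k,c_k)$ given by Lemma \ref{lem:K}(i). Since $|(1-\psi_k)y|\le c_{k+1}$,
\[
K(w_k,c_{k+1})\le K(w_k,c_k)+\|\bR(\psi_ky)\|_1 .
\]
Apply Lemma \ref{lem:product} with $s=1$ and $M=2n$. Then use $|\bR y|\le|w_k|+|\bR c_k|$ and \eqref{eq:small}. This gives
\[
\|\bR(\psi_ky)\|_1\le\int\Big(2\psi_k+\frac1{2n}\Big)|\bR y|+C\varepsilon\log(2n)\le2\int\theta\psi_k+\frac W{2n}+C\varepsilon\log(2n).
\]
Combine this with \eqref{eq:window} for $\lambda=1$ and sum over $k$. We have $K(w_0,c_1)=0$, and $W\le K(w_n,\sigma)+4\varepsilon$ by \eqref{eq:Kbasic}. Moving the term $W/2$ to the left, we obtain
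\[
W\le4\int\theta\sum_{k=1}^n\psi_k+Cn\varepsilon\log(2n).
\]
Now $\psi_k\le\min\{1,\log(c_k/c_{k+1})\}$, so $\sum_k\psi_k\le\min\{n,\log(\bG\sigma/\sigma)\}$. By Jensen's inequality and $\sigma\ge\varepsilon\theta/\|\theta\|_1$,
\[
\int\frac{\theta}{\|\theta\|_1}\log\frac{\bG\sigma}{\sigma}\le\log\frac{\|\bG\sigma\|_1}{\varepsilon}\le\log2L .
\]
Thus $W\le4\|\theta\|_1\min\{n,\log2L\}+Cn\varepsilon\log(2n)$. The term $3\xi$ in \eqref{eq:theta} contributes at most $12n\varepsilon$, and \eqref{eq:kernel} follows.
\end{proof}

\section{Resolvent estimates and Proof of Theorem \ref{thm:matrix}}\label{sec:resolvent}

In this section $S=\{1,\dots,d\}$ and $N=N(P)$. Until the last step we assume $\rho(P)<1$ and keep the notation of Section \ref{sec:diag}. There, the whole of $\bR(\psi_ky)$ was counted as an error. We now show that most of it can be absorbed by a slight increase of the weight.

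For a strictly positive vector $a$, define
\[
\bG_a=\big(\bR+\diag(\theta/a)\big)^{-1},\qquad\bJ_a=\diag(\theta/a)\,\bG_a=\mathbf 1-\bR\bG_a .
\]
With $\Lambda=\diag(a/(a+\theta))$ we have $\bG_a=\sum_{j\ge0}(\Lambda P^T)^j\Lambda$. So $\bG_a$ and $\bJ_a$ are nonnegative matrices, and $\bG_a$ is nondecreasing in $a$. Also $\|\bJ_a\|_{op}\le1$ by \eqref{eq:mass}. We write $J_a(v,u)$ and $G_a(v,u)$ for the matrix entries. Applying $\bJ_a$ to $(\bR+\diag(\theta/a))(af)$ shows that, for every vector $f$,
\begin{equation}\label{eq:resolvent}
\theta f=\bJ_a\big(\bR(af)+\theta f\big),\qquad\text{and hence}\qquad\|\bJ_a(\theta f)-\theta f\|_1\le\|\bR(af)\|_1 .
\end{equation}

\begin{lemma}\label{lem:absorb}
Let $|g|\le\theta$ and $|f|\le1$. Then
\begin{enumerate}
\item[(i)] $K(g,a)\le\|\bJ_ag\|_1+4\|\bR a\|_1$;
\item[(ii)] $\big|\int fg\big|\le\|\bJ_ag\|_1+\|\bR a\|_1+\|\theta\|_1^{1/2}\big(2\|\bR(af)\|_1+\|\bR a\|_1\big)^{1/2}$.
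\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $y=\bG_ag$, so that $\bR y=g-\theta y/a=g-\bJ_ag$. On $\{y>a\}$ we have $\bR y\le0$. By \eqref{eq:kato}, $\bR((y-a)^+)\le|\bR a|$. Then \eqref{eq:mass} gives $\|\bR((y-a)^+)\|_1\le2\|\bR a\|_1$. The same bound holds for $(-y-a)^+$. Now use $[y]_a=y-(y-a)^++(-y-a)^+$ in the definition of $K$.

(ii) We have
\[
\int fg-\int f\bJ_ag=\frac1d\sum_{u,v}J_a(v,u)g_u(f_u-f_v)+\frac1d\sum_uf_ug_u\Big(1-\sum_vJ_a(v,u)\Big).
\]
The last term has absolute value at most $\int(\theta-\bJ_a\theta)\le\|\bR a\|_1$. To the other term we apply the Cauchy--Schwarz inequality, together with
\[
\frac1d\sum_{u,v}J_a(v,u)\theta_u(f_u-f_v)^2\le2\int f\big(\theta f-\bJ_a(\theta f)\big)+\int f^2(\bJ_a\theta-\theta).
\]
By \eqref{eq:resolvent}, the right side is at most $2\|\bR(af)\|_1+\|\bR a\|_1$.
\end{proof}

Let $h_a(v,u)$ be the probability that the chain $P$ started at $u$ reaches $v$, when at every earlier step it survives with probability $a_x/(a_x+\theta_x)$, $x$ being its current position. Splitting paths at their first visit to $v$ gives
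\begin{equation}\label{eq:factor}
J_a(v,u)=\frac{\theta_v}{a_v}\,G_a(v,v)\,h_a(v,u).
\end{equation}
For positive vectors $a,b$, define the vectors
\[
B_a(v)=\sum_uh_a(v,u)\theta_u,\qquad\pi(a,b)=\Big(1-\frac{B_b}{B_a}\Big)^+ .
\]
Thus $B_a(v)$ is the $\theta$-mass that reaches $v$. Both $h_a$ and $B_a$ are nondecreasing in $a$. Since $h_a(v,v)=1$ and $\sum_vh_a(v,u)\le N$,
\begin{equation}\label{eq:basin}
B_a\ge\theta,\qquad\|B_a\|_1\le N\|\theta\|_1 .
\end{equation}
The vector $\pi(a,b)$ is nondecreasing in $a$ and nonincreasing in $b$. It satisfies the triangle inequality $\pi(a,c)\le\pi(a,b)+\pi(b,c)$.

\begin{lemma}\label{lem:basin}
\begin{enumerate}
\item[(i)] If $0<a\le c$, $0\le\psi\le1$ and $|g|\le\psi\theta$, then
\[
\|(\bJ_c-\bJ_a)g\|_1\le2\int\theta\psi\,\pi(c,a)+C\big(\|\bR a\|_1+\|\bR c\|_1+\|\bR(a\psi)\|_1+\|\bR(c\psi)\|_1\big).
\]
\item[(ii)] For all positive vectors $a$ and $b$,
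\[
\int_{\{a\le b\}}\theta\,\pi(a,b)\le C(\|\bR a\|_1+\|\bR b\|_1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\widetilde\bJ_a$ have entries $\theta_vh_a(v,u)/B_a(v)$. By \eqref{eq:factor}, $\bJ_a$ has entries $(\bJ_a\theta)_vh_a(v,u)/B_a(v)$. So for every $g'$ with $|g'|\le\theta$,
\begin{equation}\label{eq:normalize}
\|(\bJ_a-\widetilde\bJ_a)g'\|_1\le\|\bJ_a\theta-\theta\|_1\le\|\bR a\|_1,
\end{equation}
and likewise for $c$. Write $\pi=\pi(c,a)=1-B_a/B_c$. The matrix $\widetilde\bJ_c-\diag(1-\pi)\widetilde\bJ_a$ has the nonnegative entries $\theta_v(h_c-h_a)(v,u)/B_c(v)$. Therefore
\[
|(\widetilde\bJ_c-\widetilde\bJ_a)g|\le\Big[\widetilde\bJ_c(\psi\theta)-(1-\pi)\widetilde\bJ_a(\psi\theta)\Big]+\pi\widetilde\bJ_a(\psi\theta).
\]
If we replace $\widetilde\bJ_c(\psi\theta)$ and $\widetilde\bJ_a(\psi\theta)$ by $\psi\theta$, the right side becomes $2\pi\psi\theta$. The errors are controlled by \eqref{eq:normalize} and \eqref{eq:resolvent}.

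(ii) Let $m=\min\{a,b\}=a-(a-b)^+$. By \eqref{eq:kato}, $\|\bR m\|_1\le C(\|\bR a\|_1+\|\bR b\|_1)$. Fix $v$ with $a_v\le b_v$, and put $x=(\bJ_m\theta)_v$ and $x'=(\bJ_a\theta)_v$. Since $m_v=a_v$ and $G_m(v,v)\le G_a(v,v)$, \eqref{eq:factor} gives
\[
\frac x{x'}\le\frac{B_m(v)}{B_a(v)}\le\min\Big\{1,\frac{B_b(v)}{B_a(v)}\Big\}.
\]
Hence $\theta_v\pi(a,b)_v\le\theta_v(1-x/x')\le2|\theta_v-x'|+|\theta_v-x|$. Average over $v$ and apply \eqref{eq:resolvent} with $f=1$.
\end{proof}

The next lemma improves the cost of a change of weight by the factor $\pi(c,a)$.

\begin{lemma}\label{lem:step}
Let $c,c',\kappa,\psi$ be as in Lemma \ref{lem:product}, and suppose that $|w|\le\theta$ on $\{\psi>0\}$. Let $M\ge1$ and $a=c'/M$. Then $K(w,c'+a)\le K(w,c)+CA$, where
\[
A=\int\theta\psi\,\pi(c,a)+\kappa\log(2M)+\frac{\|w\|_1+\|\theta\|_1}{\sqrt M}.
\]
\end{lemma}

\begin{proof}
Let $y$ be the minimizer for $K(w,c)$ from Lemma \ref{lem:K}(i), and put
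\[
f=y/c,\qquad z=\psi y,\qquad g=[\psi\bR y]_{\psi\theta},\qquad r=\|\bR z-g\|_1 .
\]
The bound $|\bR y|\le|w|+|\bR c|$ gives $\|\bR y\|_1\le\|w\|_1+\kappa$ and $\|\psi\bR y-g\|_1\le\kappa$. Note that
\[
af=\frac{(1-\psi)y}M,\qquad a\psi f=\frac{(1-\psi)z}M,\qquad a\psi=\frac{\psi c'}M,\qquad c\psi=c-c'.
\]
Applying \eqref{eq:multiplier} to $y$, $z$ and $c'$, we get
\begin{equation}\label{eq:smooth}
\|\bR a\|_1+\|\bR(af)\|_1+\|\bR(a\psi f)\|_1\le\frac{C(\|w\|_1+\kappa)}M,\qquad\|\bR(a\psi)\|_1+\|\bR(c\psi)\|_1\le C\kappa .
\end{equation}

Put $q=\theta\psi f$. By \eqref{eq:resolvent}, $q=\bJ_c(\bR z+q)$, and therefore
\[
\bJ_ag=(\bJ_a-\bJ_c)(g+q)+(q-\bJ_aq)+\bJ_c(g-\bR z).
\]
Since $|g+q|\le2\psi\theta$, the first term has norm at most $CA$ by Lemma \ref{lem:basin}(i) and \eqref{eq:smooth}. So does the second, by \eqref{eq:resolvent} and \eqref{eq:smooth}. Together with Lemma \ref{lem:absorb}(ii), this gives
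\begin{equation}\label{eq:loop}
\|\bJ_ag\|_1\le r+CA,\qquad\Big|\int fg\Big|\le r+CA .
\end{equation}
On the other hand, Lemma \ref{lem:product} with $s=1/2$ gives
\[
r\le\|\bR z-\psi\bR y\|_1+\kappa\le\frac12\int fg+CA\le\frac r2+CA .
\]
Hence $r\le CA$. By Lemma \ref{lem:absorb}(i) and \eqref{eq:loop}, $K(\bR z,a)\le r+K(g,a)\le CA$. Finally, $|y-z|\le c'$, so $K(w-\bR z,c')\le\|w-\bR y\|_1=K(w,c)$. Add the last two bounds and use \eqref{eq:Kbasic}.
\end{proof}

It remains to sum the costs over the windows. The potential is now $\log B_a$ in place of $\log c_k$. Logarithms of hitting probabilities serve a similar purpose in the work of Schild, Rao and Srivastava on electrical flows \cite{SRS}.

\begin{lemma}\label{lem:sum}
For $M\ge2$, the weights of Lemma \ref{lem:weights} satisfy
\[
\sum_{k=1}^n\int\theta\psi_k\,\pi(2c_k,c_{k+1}/M)\le C\|\theta\|_1\log M\,\log(2N)+Cn\varepsilon\log(2n).
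\]
\end{lemma}

\begin{proof}
For $s>0$ we have $\pi(sc_k,sc_{k+1})\le\log(B_{sc_k}/B_{sc_{k+1}})$. By \eqref{eq:basin} and Jensen's inequality,
\begin{equation}\label{eq:telescope}
\sum_{k=1}^n\int\theta\,\pi(sc_k,sc_{k+1})\le\int\theta\log\frac{B_{sc_1}}\theta\le\|\theta\|_1\log N .
\end{equation}
Also $\pi(2c_k,c_{k+1}/M)\le\pi(2c_k,c_k/M)+\pi(c_k/M,c_{k+1}/M)$. The second term is handled by \eqref{eq:telescope}, so we consider the first.

Fix $\tau\in(0,1]$. For $x_0\in[1,1+\tau)$, monotonicity and the triangle inequality give
\[
\pi(2c_k,c_k/M)\le\sum_{j\ge0:\ x_0-j\tau\ge-\log M}\pi\big(e^{x_0-j\tau}c_k,\ e^{x_0-(j+1)\tau}c_k\big).
\]
Integrating over $x_0$ and using the triangle inequality again, we get
\[
\tau\,\pi(2c_k,c_k/M)\le\int_{-\log M}^2\Big[\pi(e^xc_k,e^xc_{k+1})+\pi(e^xc_{k+1},e^{x-\tau}c_k)\Big]dx .
\]
Let $V=\{\tau\le\psi_k<2\tau\}$. On $V$ we have $c_{k+1}\le e^{-\tau}c_k$. So Lemma \ref{lem:basin}(ii) gives $\int_V\theta\,\pi(e^xc_{k+1},e^{x-\tau}c_k)\le Ce^x\varepsilon$, and hence
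\[
\int_V\theta\psi_k\,\pi(2c_k,c_k/M)\le2\int_{-\log M}^2\Big(\int_V\theta\,\pi(e^xc_k,e^xc_{k+1})\Big)dx+C\varepsilon .
\]
Take $\tau=2^{-j}$ for $1\le j\le\lceil\log_2n\rceil$. The corresponding sets $V$ are disjoint. Outside their union $\psi_k\le1/n$, which contributes at most $\|\theta\|_1/n$. Sum over $j$ and $k$, and apply \eqref{eq:telescope} with $s=e^x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:matrix}]
Assume first that $\rho(P)<1$. Then \eqref{eq:crude} is \eqref{eq:kernel} with $n=1$. If $\log2N>n$, then \eqref{eq:matrix} also follows from \eqref{eq:kernel}. So let $\log2N\le n$.

Put $\lambda_k=1+(k-1)/n$ and $M=(C_0n)^2$, where $C_0\ge2$ will be fixed below. Apply Lemma \ref{lem:step} with $w=w_k$, $c=\lambda_kc_k$, $c'=\lambda_kc_{k+1}$ and $\kappa=8\varepsilon$. Its hypothesis holds by \eqref{eq:small}. We have $c'+a\le\lambda_{k+1}c_{k+1}$ and $\pi(c,a)\le\pi(2c_k,c_{k+1}/M)$. Together with \eqref{eq:window}, this yields
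\begin{align*}
&K(w_k,\lambda_{k+1}c_{k+1})-K(w_{k-1},\lambda_kc_k)\\
&\qquad\le C_1\Big(\int\theta\psi_k\,\pi(2c_k,c_{k+1}/M)+\varepsilon\log M+\frac{W+\|\theta\|_1}{C_0n}\Big),
\end{align*}
where the absolute constant $C_1$ does not depend on $C_0$. Take $C_0=\max\{2,2C_1\}$ and sum over $k$. Since $W\le K(w_n,2\sigma)+8\varepsilon$, Lemma \ref{lem:sum} gives
\[
W\le C\log(2n)\big(\|\theta\|_1\log(2N)+n\varepsilon\big).
\]
Because $\log2N\le n$, the contribution of $3\xi$ to $\|\theta\|_1$ is absorbed in the last term. This proves \eqref{eq:matrix}.

Now let $P$ be any substochastic matrix and let $0<\gamma<1$. A solution $(Z,Y)$ for $P$ and $X$ is also a solution for $\gamma P$ and the input $X-(1-\gamma)P^TY$. The same holds for $(Z',Y')$. As $\gamma\uparrow1$, these inputs converge to $X$ and $X'$ in $\|\cdot\|_{T,1}$. The functional $\omega_n$ is continuous in this norm, and $N(\gamma P)\le N(P)$. So both estimates pass to the limit.
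\end{proof}

\section{Lower bounds and Proof of Theorem \ref{thm:sharp}}\label{sec:lower}

Two examples are needed. The first accounts for the exponent of $\varepsilon$ and the second for the factor $\log d$. In both, $T=1$, and inputs are raised or lowered linearly in time. Coordinates that are not mentioned stay constant.

\begin{prop}\label{prop:cycle}
For $d\ge3$ and $0<\varepsilon\le1$, we have $\Omega_\alpha(d,\varepsilon)\ge\varepsilon^{\alpha/(1+\alpha)}/40$.
\end{prop}

\begin{proof}
Let $q=\lceil\varepsilon^{-1/(1+\alpha)}\rceil$, $\eta=q^{-1-\alpha}/8$ and $h=q\eta$. Consider the closed cycle $1\to2\to3\to1$. Suppose that a station holds at most $h$ and that its successor is empty. If we lower the input of the former by $h$ while raising that of the latter by $h$, the content is transferred to the successor. Thus the transfers $2\to3$, $1\to2$, $3\to1$, in this order, turn a state $(a,b,0)$ with $a,b\le h$ into $(b,a,0)$.

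Start both systems from $(0,h,0)$. A round consists of eight steps of duration $1/(8q)$. We raise $X_1'$ by $\eta$, make the three transfers in both systems, lower $X_1'$ by $\eta$, and make the three transfers again. After $j\le q$ rounds, $Z=(0,h,0)$ and $Z'=(j\eta,h-j\eta,0)$.

The inputs differ by at most $\eta\le\varepsilon$. Each coordinate has oscillation at most $2h$ and slope at most $8qh$. So its $\alpha$-H\"older constant is at most $8hq^\alpha=1$. Use $\lfloor d/3\rfloor$ disjoint copies of the cycle, with zero input at the remaining stations. Then $\|Z(1)-Z'(1)\|_1\ge2h/5\ge\varepsilon^{\alpha/(1+\alpha)}/40$.
\end{proof}

In the second example, a discrepancy between the two systems is created and then compressed into few stations. The stations that are freed are used again on a finer scale.

\begin{prop}\label{prop:tandem}
Let $0<\alpha<1$. Let $r\ge1$ be an integer, let $q\ge1$ and $1/\eta$ be powers of two, and put $h=2q\eta$. Suppose that
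\begin{equation}\label{eq:params}
h\le(qr)^{-\alpha},\qquad rh\le(1-\alpha)/4 .
\end{equation}
For $d=(8/\eta)^r$ stations in tandem, there are inputs $X,X'$ whose coordinates have $\alpha$-H\"older constant at most $C_\alpha$, such that $|X-X'|\le\eta$ and $\|Z(1)-Z'(1)\|_1\ge rh/8$. The regulators of the last station are identically zero.
\end{prop}

\begin{proof}
In a tandem line, $Z_u=X_u+Y_u-Y_{u-1}$. A decrease of the input at an empty station is therefore passed downstream, and it is taken from the first nonempty station.

A \emph{cell} is a set of consecutive stations, and $|U|$ denotes the fraction of all stations that lie in $U$. A cell is \emph{empty} if $Z=Z'=0$ on it. It is \emph{loaded at height $H$} if one of $Z,Z'$ equals $H$ throughout the cell and the other vanishes there. We use two operations on cells. In both, the regulators of the last station of the cell stay constant, so operations on disjoint cells do not interact.

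\emph{Creation} acts on an empty cell and takes time $1/r$. Let $U$ be the upstream half of the cell. Cut the downstream half into equal cells $V_1,\dots,V_{2q}$, numbered from the downstream end. For $j=1,\dots,2q$, perform two steps of duration $1/(4qr)$. First raise both inputs on $V_j$ by $h$. Then lower one input on $U$ by $\eta$, namely $X$ if $j$ is odd and $X'$ if $j$ is even. The stations between $U$ and $V_j$ are still empty, and $\eta|U|=h|V_j|$. So the second step exactly empties $V_j$ in one system and affects nothing beyond $V_j$. The inputs differ by at most $\eta$ throughout. At the end they agree again, $U$ is empty, and every $V_j$ is loaded at height $h$.

\emph{Compression} acts on a cell loaded at height $H$ and takes time $H^{1/\alpha}$. In both systems, lower the input on the upstream half by $H$ while raising it on the downstream half by $H$. In the system that has content, no regulator moves. In the other, the content stays zero, because the downstream half exactly absorbs the deficit of the upstream half. At the end, the upstream half is an empty cell and the downstream half is loaded at height $2H$. The contribution of the cell to $\|Z-Z'\|_1$ is constant during this operation.

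Start from zero inputs, with the whole line as one empty cell. At each of the times $0,1/r,\dots,(r-1)/r$, begin a creation in every empty cell. Each loaded cell produced by a creation is compressed repeatedly, without pause, from the end of that creation until time $1$.

\emph{The cells consist of whole stations.} A compression from height $2^ih$ begins by time $1$ only if $2^ih\le2$. Consider a cell in which a creation begins. Each piece cut from it, before that piece undergoes another creation, has a relative size which is a power of two and is at least $2^{-i-1}/(4q)\ge\eta/8$. There are $r$ rounds, so all sizes are multiples of $(\eta/8)^r=1/d$.

\emph{The discrepancy accumulates.} The loaded cells produced in one round initially have total size at most $1/2$. At age $t>0$ they are being compressed from some height $2^ih$, where
\[
t\le\sum_{l\le i}(2^lh)^{1/\alpha}\le2(2^ih)^{1/\alpha}.
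\]
They then occupy at most $2^{-i-1}\le ht^{-\alpha}$. So at the start of any round, the nonempty cells have total size at most
\[
\frac12+h\sum_{j=1}^r(j/r)^{-\alpha}\le\frac12+\frac{rh}{1-\alpha}\le\frac34 .
\]
Each round thus creates loaded cells of total size at least $1/8$, and adds at least $h/8$ to $\|Z-Z'\|_1$.

\emph{The inputs are H\"older.} Each coordinate is a sum of two functions. The first collects the decreases made while the station belongs to a set $U$. Its slope is at most $4qr\eta=2rh\le1$ in absolute value. The second is a succession of bumps on nonoverlapping time intervals. A bump rises by $h$ in time $1/(4qr)\ge h^{1/\alpha}/4$, and stays constant until the creation ends. It then changes by $\pm2^ih$ in time $(2^ih)^{1/\alpha}$, for $i=0,1,\dots$. It returns to zero with its first decrease, unless time $1$ comes first. Over a time span $t$, a bump changes by at most
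\[
5\sum_{i\ge0}\min\big\{2^ih,\ (2^ih)^{1-1/\alpha}t\big\}\le C_\alpha t^\alpha .
\]
An increment of the second function involves at most two bumps, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
For $X\in\mathcal H_\alpha$ we have $\omega_n(X)\le n^{-\alpha}$. By \eqref{eq:crude}, $\Omega_\alpha\le C$. If $\varepsilon^\alpha\log d<1$, take $n=\lceil(\varepsilon^{-1}\log d)^{1/(1+\alpha)}\rceil\le2/\varepsilon$ in \eqref{eq:matrix}. This gives $\Omega_\alpha\le C\ell\,(\varepsilon^\alpha\log d)^{1/(1+\alpha)}$. The two bounds imply the upper estimate.

For the lower estimate, fix $b=b(\alpha)>0$ with $b^\alpha\le1/2$ and $2b^{1/(1+\alpha)}\le(1-\alpha)/4$. Let $\eta$ be the largest power of two not exceeding $b^{1/\alpha}\varepsilon$. If $d<8/\eta$, then $\log d\le C_\alpha\ell$ and Proposition \ref{prop:cycle} suffices. Otherwise
\[
r=\Big\lfloor\min\Big\{b\eta^{-\alpha},\ \frac{\log d}{\log(8/\eta)}\Big\}\Big\rfloor\ge1 .
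\]
Since $2\eta r^\alpha\le2b^\alpha\le1$, there is a largest power of two $q\ge1$ with $2q^{1+\alpha}\eta r^\alpha\le1$. Then $h=2q\eta$ satisfies $h\le(qr)^{-\alpha}$ and
\[
\tfrac12(r\eta^\alpha)^{1/(1+\alpha)}\le rh\le2(r\eta^\alpha)^{1/(1+\alpha)}\le(1-\alpha)/4 .
\]
So \eqref{eq:params} holds. As $(8/\eta)^r\le d$, consecutive copies of the example of Proposition \ref{prop:tandem} fill at least half of a tandem line of length $d$. These copies do not interact. Give the remaining stations zero input, and divide all inputs by a constant $C_\alpha\ge1$ so that they belong to $\mathcal H_\alpha$. The solutions are divided by the same constant. The resulting distance is at least $C_\alpha^{-1}(r\eta^\alpha)^{1/(1+\alpha)}$, which gives the lower bound in \eqref{eq:sharp}.
\end{proof}

\section{Approximation of large networks}\label{sec:appl}

In this section $T=1$, and $P$ is any substochastic $d\times d$ matrix with $\rho(P)<1$. The constants do not depend on $P$. We begin with the Markovian Jackson network, whose fluid limit is obtained in \cite{CPW1} when the routing matrices converge to a kernel of spectral radius less than one.

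\begin{corollary}
Let $Q$ be the queue length process of a Jackson network with routing $P$ and a deterministic initial state. Suppose that the arrival rates $\lambda_u$ and the service rates $\mu_u$ satisfy $\|\lambda\|_1+\|\mu\|_1\le1$. For $r\ge2$, let $Z$ be the reflected process of $X(t)=Q(0)/r+(\lambda-\bR\mu)t$. Then
\[
\EE\sup_{t\le1}\|r^{-1}Q(rt)-Z(t)\|_1\le Cr^{-1/4}(\log2d)^{1/2}\log r .
\]
\end{corollary}

\begin{proof}
The process $r^{-1}Q(r\,\cdot)$ is the reflected process of $X+M$, where $M$ collects the scaled compensated Poisson terms. Each $M_u$ is a martingale with $\EE M_u(1)^2\le(\lambda+\mu+P^T\mu)_u/r$. By Doob's inequality, $\EE\|M\|_{1,1}\le Cr^{-1/2}$. Also $\omega_n(X)\le2/n$. If $\log2d\le r^{1/2}$, apply \eqref{eq:matrix} with $n=\lceil r^{1/4}(\log2d)^{1/2}\rceil$. Otherwise apply \eqref{eq:crude}.
\end{proof}

\begin{corollary}\label{cor:brownian}
Let $X$ be a $d$-dimensional Brownian motion with $X(0)\ge0$. Suppose that every coordinate has drift in $[-1,1]$ and variance parameter at most one; the correlations are arbitrary. Let $X'$ be any random input on the same probability space with $\EE\|X-X'\|_{1,1}\le\varepsilon$, where $0<\varepsilon\le1$. Then
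\[
\EE\sup_{t\le1}\|Z(t)-Z'(t)\|_1\le C\varepsilon^{1/3}(\log2d)^{2/3}\log^{3/2}(2/\varepsilon).
\]
\end{corollary}

\begin{proof}
The Gaussian maximal inequality, applied to each coordinate, gives $\EE\,\omega_n(X)\le C\sqrt{\log(2n)/n}$. If $\varepsilon(\log2d)^2\le1$, apply \eqref{eq:matrix} with $n=\lceil(\varepsilon^{-1}\log2d)^{2/3}\rceil\le2/\varepsilon$. Otherwise apply \eqref{eq:crude}.
\end{proof}

\begin{remark}
The Euler scheme for reflected Brownian motion reflects the step path obtained by sampling $X$ at $m\ge2$ equally spaced times. Here $\EE\|X-X'\|_{1,1}\le C\sqrt{(\log m)/m}$. So the error is at most $Cm^{-1/6}(\log2d)^{2/3}\log^2m$. A number of time steps that is polylogarithmic in $d$ therefore gives any prescribed average accuracy, whatever the open routing matrix.
\end{remark}

\begin{remark}
Consider a stochastic fluid network \cite{KW} fed by independent unit-rate Poisson processes $A_u$. In heavy traffic, its diffusion-scaled free process has the form
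\[
X_u'(t)=x_u+b_ut+r^{-1/2}\big(A_u(rt)-rt\big),\qquad x_u\ge0,\quad|b_u|\le1 .
\]
By \cite{KMT}, each $A_u$ can be coupled with a standard Brownian motion $\beta_u$ so that $\EE\sup_{t\le r}|A_u(t)-t-\beta_u(t)|\le C\log r$ for $r\ge2$. Corollary \ref{cor:brownian} then shows that the error of the reflected Brownian approximation tends to zero as $r\to\infty$, uniformly in the routing, provided that
\[
d\le\exp\big(r^{1/4}/\log^3r\big).
\]
For comparison, the Lipschitz estimate requires $L=o(r^{1/2}/\log r)$. For stations in tandem, this allows only $d=o(r^{1/2}/\log r)$.
\end{remark}

\appendix
\section{Additional Proofs}\label{sec:appendix}

\begin{proof}[Proof of Lemma \ref{lem:discrete}]
Let $\mathbb T_j$ be the set of sampling times in $[0,t]$, and let $\mathbb T=\bigcup_j\mathbb T_j$. The regulator $Y^j$ of $X^j$ is a step path. On $\mathbb T_j$ it satisfies \eqref{eq:fixed} with the supremum restricted to $\mathbb T_j$. These fixed points, and $Y$ itself, are limits of monotone iterations started from zero. Hence $Y^j\le Y^{j+1}\le Y$ on $\mathbb T_j$.

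By monotone convergence, $Y^\infty=\lim_jY^j$ satisfies \eqref{eq:fixed} on $\mathbb T$, with the supremum restricted to $\mathbb T$. So does $Y$, by right continuity. Therefore $g=\sup_{s\in\mathbb T}(Y(s)-Y^\infty(s))$ is integrable and satisfies $0\le g\le\bF g$. Since $\rho(\bF)<1$, we get $g=0$. Thus $Y^j(t)\to Y(t)$ in $L_1$, and $Z^j(t)=X(t)+\bR Y^j(t)\to Z(t)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:product}]
Put $f=y/c$ and $\zeta=\bR(\psi c)-\psi\bR c$. Since $\psi c=c-c'$, we have $\|\zeta\|_1\le3\kappa$. For any bounded function $g$,
\begin{equation}\label{eq:drift}
\int F(u,v)c_v(g_u-g_v)\,dv=\big(\bR(gc)-g\bR c\big)_u .
\end{equation}
Writing $f_v=f_u+(f_v-f_u)$ and using \eqref{eq:drift} with $g=\psi$, we find
\begin{align*}
\big(\bR(\psi y)-\psi\bR y\big)_u&=\int F(u,v)c_vf_v(\psi_u-\psi_v)\,dv\\
&=f_u\zeta_u+\int F(u,v)c_v(f_v-f_u)(\psi_u-\psi_v)\,dv .
\end{align*}
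It is therefore enough to bound
\[
\mathcal I=\iint F(u,v)c_v\,|f_v-f_u|\,|\psi_v-\psi_u|\,du\,dv .
\]

On the rectangle $[-1,1]\times[1/M,2]$, define
\[
\Phi(x,z)=\frac s2x^2z+\frac4s(1+z\log z).
\]
Then $0\le\Phi\le C/s$, $\partial_x\Phi=sxz$ and $|\partial_z\Phi|\le Cs^{-1}\log(2M)$. The second derivative of $\Phi$ in the direction $(a,b)$ is
\[
sza^2+2sxab+\frac{4b^2}{sz}\ge4|ab|-2|ab|=2|ab| .
\]
Let a subscript $u$ denote evaluation at the point $(f_u,\psi_u+1/M)$. Taylor's formula gives
\[
|f_v-f_u|\,|\psi_v-\psi_u|\le\Phi_v-\Phi_u+(\partial_x\Phi)_u(f_u-f_v)+(\partial_z\Phi)_u(\psi_u-\psi_v).
\]
Integrate this against the finite measure $F(u,v)c_v\,du\,dv$. Since $\Phi\ge0$ and $\int F(u,v)\,du\le1$, the first two terms contribute at most $\int\Phi\,\bR c$. The other two are computed by \eqref{eq:drift}. Thus
\begin{align*}
\mathcal I&\le\int\Big[\Phi\,\bR c+\partial_x\Phi\,(\bR y-f\bR c)+\partial_z\Phi\,\zeta\Big]\\
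&\le s\int\Big(\psi+\frac1M\Big)f\,\bR y+\frac{C\kappa}s\log(2M).
\end{align*}
This proves \eqref{eq:product}. Taking $s=M=1$ gives \eqref{eq:multiplier}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Atar} R. Atar. Mean field limits of large Jackson networks in heavy traffic. arXiv:2606.01209, 2026.

\bibitem{BB} R. F. Bass and K. Burdzy. Uniqueness for the Skorokhod problem in an orthant: critical cases. arXiv:2407.05140, 2024.

\bibitem{BL} J. Bergh and J. L\"ofstr\"om. \emph{Interpolation Spaces: An Introduction}. Springer, 1976.

\bibitem{BC} J. Blanchet and X. Chen. Rates of convergence to stationarity for reflected Brownian motion. \emph{Math. Oper. Res.} 45, 2020. arXiv:1601.04111.

\bibitem{BCSG} J. Blanchet, X. Chen, N. Si and P. W. Glynn. Efficient steady-state simulation of high-dimensional stochastic networks. \emph{Stoch. Syst.} 11, 2021. arXiv:2001.08384.

\bibitem{CM} H. Chen and A. Mandelbaum. Leontief systems, RBV's and RBM's. In \emph{Applied Stochastic Analysis}, Gordon and Breach, 1991.

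\bibitem{CW} H. Chen and W. Whitt. Diffusion approximations for open queueing networks with service interruptions. \emph{Queueing Syst.} 13, 1993.

\bibitem{CPW1} L. T. Clarke, G. Pang and R. Wu. Growing open Markovian Jackson networks: Fluid limit and infinite-dimensional Skorokhod problem. arXiv:2605.16868, 2026.

\bibitem{CPW2} L. T. Clarke, G. Pang and R. Wu. An infinite-dimensional Skorokhod problem with a diagonalization approach. arXiv:2610.03541, 2026.

\bibitem{DI} P. Dupuis and H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. \emph{Stochastics Stochastics Rep.} 35, 1991.

\bibitem{DR} P. Dupuis and K. Ramanan. Convex duality and the Skorokhod problem I, II. \emph{Probab. Theory Related Fields} 115, 1999.

\bibitem{HR} J. M. Harrison and M. I. Reiman. Reflected Brownian motion on an orthant. \emph{Ann. Probab.} 9, 1981.

\bibitem{KW} O. Kella and W. Whitt. Stability and structural properties of stochastic storage networks. \emph{J. Appl. Probab.} 33, 1996.

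\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. I, II. \emph{Z. Wahrsch. Verw. Gebiete} 32, 1975, and 34, 1976.

\bibitem{LS} H. Lewy and G. Stampacchia. On the smoothness of superharmonics which solve a minimum problem. \emph{J. Analyse Math.} 23, 1970.

\bibitem{NTV} F. Nazarov, S. Treil and A. Volberg. The Bellman functions and two-weight inequalities for Haar multipliers. \emph{J. Amer. Math. Soc.} 12, 1999.

\bibitem{SRS} A. Schild, S. Rao and N. Srivastava. Localization of electrical flows. In \emph{Proc. 29th ACM-SIAM Symposium on Discrete Algorithms}, 2018.

\bibitem{Sko} A. V. Skorokhod. Stochastic equations for diffusion processes in a bounded region. \emph{Theory Probab. Appl.} 6, 1961.

\bibitem{Tan} H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. \emph{Hiroshima Math. J.} 9, 1979.

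\bibitem{Whitt} W. Whitt. \emph{Stochastic-Process Limits}. Springer, 2002.

\end{thebibliography}

\end{document}
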